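\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,algorithm,algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\AoII}{\mathrm{AoII}}
\allowdisplaybreaks

\begin{document}
\title{One Threshold Policy per Confusion Matrix Minimizes All Nondecreasing Functions of Age of Incorrect Information on Preemptive Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The age of incorrect information (AoII) is the time elapsed since a remote monitor last agreed with its source. For general Markov sources, transmission policies have been optimized for one AoII penalty function at a time. We show that all nondecreasing penalties can be minimized together once the \emph{confusion matrix}, i.e., the long-run joint distribution of the source and the estimate, is fixed. We consider an irreducible $N$-state Markov chain with positive self-transition probabilities, a monitor that holds the last delivered value, instantaneous feedback, and packets that are preempted when the source changes. The i.i.d.\ delay is arbitrary if started packets cannot be withdrawn; for geometric delay, withdrawal is allowed. The attainable confusion matrices form an explicit polytope. For each of them, one multi-threshold policy, randomized only at its thresholds and at start-up, makes the AoII stochastically smallest among all causal policies with that matrix, conditionally on every source--estimate pair and at the same transmission rate. Its thresholds and AoII distribution follow from a forward recursion in which no penalty appears. Consequently, threshold policies trace out exactly the Pareto frontier of rate and AoII tails, and constrained minimization of nondecreasing penalties is a convex program in $N(N-1)$ variables. For polynomially bounded nondecreasing penalties, a finite integer threshold matrix that no unit change of one entry improves is optimal among all causal policies.
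\end{abstract}

\section{Introduction}
A monitor that tracks a changing source is sometimes wrong, and in many applications the harm grows with the duration of the error. The age of information \cite{kaul} records only how old the last update is. The age of incorrect information (AoII), introduced in \cite{maatouk2020}, records the duration of the error itself. For a source $X_t$ and an estimate $\hat X_t$, it is
\begin{align}
\AoII_t=t-\max\{t'\le t: X_{t'}=\hat X_{t'}\}.
\end{align}

The way harm depends on duration differs between kinds of errors, such as false alarms and misses. Cosandal, Ulukus and Akar \cite{source} therefore allow an arbitrary penalty $f_j(\AoII_t)$ for each estimate $j$ of a general discrete-time Markov chain (DTMC). Using a semi-Markov decision process and dual-regime phase-type distributions, they find the best policy among those with one threshold per estimate. They extend this to phase-type delays in \cite{smdp,dramc}. Each new penalty calls for a new optimization. Two questions lie behind this line of work: how small can any policy make the whole \emph{distribution} of the AoII, and which part of the best policy depends on the penalty?

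Earlier optimality results either fix the penalty or restrict the source. When the mismatch indicator is itself a controlled two-state Markov chain, the rate-constrained optimum for unbounded penalties is a randomized threshold determined by the budget \cite{maatouk2022}. For general continuous-time sources with exponential delay and linear AoII, thresholds that depend on both the source and the estimate are optimal \cite{multi}; the cost of the multi-dimensional search for them motivates the restricted class in \cite{source}. Switching policies are optimal for related state-dependent age costs \cite{luo1,luo2}. Random delay is treated for a binary symmetric source in \cite{chen}, and general sources without preemption are studied in \cite{harq}. For the age of information, optimality in stochastic order is known in queueing models \cite{bedewy}.

Our starting idea comes from the Skorokhod embedding problem. Root \cite{root} constructed stopping times with a prescribed terminal distribution from barriers in the time--state plane. Dinges \cite{dinges}, in discrete time, and Rost \cite{rost} showed that such rules minimize every nondecreasing convex function of the stopping time simultaneously; see \cite{goz} for a modern account. An AoII threshold policy is a barrier of this kind. For geometric delay, our lower bound is in essence the Dinges--Rost argument applied to the out-of-sync intervals. For other delays, a request to stop acts only after a random time and is cancelled if the source moves, and a new recursion is needed.

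The main contribution of this paper is an answer to both questions for the preemptive links of \cite{source,dramc}, under the assumptions of Section~\ref{sec:model}. A nondecreasing penalty matters only through the choice of a confusion matrix from a polytope. Once that matrix is chosen, one explicit threshold policy is best for all such penalties (Theorem~\ref{thm:main}). This resembles the Wald--Wolfowitz theorem \cite{ww}, where one sequential test is best under both hypotheses once the error probabilities are fixed. We deduce the exact Pareto frontier (Corollary~\ref{cor:pareto}), a finite-dimensional convex formulation (Corollary~\ref{cor:convex}), and, for polynomially bounded penalties, the absence of spurious local minima among finite integer thresholds (Theorem~\ref{thm:local}). For geometric delay, a slot-by-slot version covers other estimators, including the maximum a posteriori (MAP) estimator (Theorem~\ref{thm:map}).

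\section{System Model}\label{sec:model}
The source $X_t\in\{1,\dots,N\}$, $N\ge2$, $t=0,1,\dots$, is an irreducible DTMC with transition matrix $\bm Q=\{q_{ij}\}$ and stationary distribution $\bm\pi$. We assume $q_{ii}>0$ for all $i$, since otherwise the value $i$ could never be delivered. Initially $\hat X_0=X_0$. The estimate changes only at deliveries, and the sender knows it through instantaneous feedback.

When the channel is idle at the beginning of slot $t$, the sender may start a packet carrying $X_t$. The packet needs $D\in\{1,2,\dots\}$ slots. Delays are i.i.d., independent of the source, and not known in advance. We write $g_d=\mathbb P(D=d)$ and $G_r=\mathbb P(D>r)$. If $X_t=\dots=X_{t+D}$, the packet is delivered and $\hat X_{t+D}=X_{t+D}$. Otherwise it is preempted, and the channel is idle at the beginning of the first slot of the new source state. Let $\delta_t=1$ if the channel is used in slot $t$, and $\delta_t=0$ otherwise. We treat two channels.
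\begin{itemize}
\item[(A)] $D$ is arbitrary, and a started packet remains in service until it is delivered or preempted. With phase-type $D$, this is the model of \cite{dramc}.
\item[(G)] $D$ is geometric with parameter $\sigma\in(0,1]$, and the sender chooses $\delta_t$ anew in every slot. This is the model of \cite{source}.
\end{itemize}
A policy is any causal, possibly randomized, rule. We exclude transmissions while in sync, because they cannot change the estimate.

Every delivery resets the AoII. Hence, if $\hat X_t=j$ and $\AoII_t\ge a$, the source has avoided $j$ for $a$ consecutive slots. By irreducibility, there are $C<\infty$ and $\rho<1$, depending only on $\bm Q$, such that
\begin{align}
\mathbb P(\AoII_t\ge a)\le C\rho^a \label{eq:tight}
\end{align}
for all policies and all $t$. So the time-averaged distributions in the next definition always have limit points.

\begin{definition}[Profile]
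A profile $\bar{\mathbb P}$ of a policy is a limit point, as $L\to\infty$, of the distribution of $(X_t,\hat X_t,\AoII_t,\delta_t)$ averaged over $0\le t<L$. Its confusion matrix $\bm\mu$, rate $R$, and tails $U_a$ are
\begin{align}
\mu_{ij}&=\bar{\mathbb P}(X=i,\hat X=j),\qquad R=\bar{\mathbb P}(\delta=1),\nonumber\\
U_a(i,j)&=\bar{\mathbb P}(X=i,\hat X=j,\AoII\ge a),\quad i\ne j.\nonumber
\end{align}
\end{definition}

We let the penalty depend on both the source and the estimate. For nondecreasing $f_{ij}$ with $f_{ij}(0)=0$, and $\lambda\ge0$, the mean of $f_{X\hat X}(\AoII)+\lambda\delta$ under a profile is
\begin{align}
J=\sum_{i\ne j}\sum_{a\ge1}\big(f_{ij}(a)-f_{ij}(a-1)\big)U_a(i,j)+\lambda R. \label{eq:cost}
\end{align}
The objective of \cite{source} has $f_{ij}=f_j$. If the penalties are polynomially bounded, then by \eqref{eq:tight} the expected time-average cost converges to $J$ along the subsequence that defines the profile. For faster growth, we take \eqref{eq:cost} as the definition of the cost.

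\begin{definition}[Threshold Policy]
A threshold policy has parameters $\tau_{ij}\in\{1,2,\dots,\infty\}$ and $\xi_{ij}\in(0,1]$ for $i\neq j$. When the channel is idle and $(X_t,\hat X_t)=(i,j)$, it starts a packet with probability $0$, $\xi_{ij}$, or $1$, according as $\AoII_t$ is below, equal to, or above $\tau_{ij}$. It never withdraws a packet. An almost surely finite start-up phase may precede this rule.
\end{definition}

The start-up phase is needed only when some thresholds are infinite, so that some estimates cannot be reached from others.

\section{Confusion Matrix Formulation}
In this section, we find the constraints that every confusion matrix obeys. Consider a profile on channel (A), fix $i\ne j$, and put $q=q_{ii}\in(0,1)$. We omit the argument $(i,j)$ when it is clear. Let $u_a$ be the long-run frequency of slots with $(X,\hat X,\AoII)=(i,j,a)$. Let $e_a$, $s_a$, and $z_a$ be the frequencies of such slots in which, respectively, the source has just entered $i$, a packet is started, and the channel is unused. We pass to a further subsequence, if necessary, so that these limits exist. All four vanish for $a\le0$.

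\begin{lemma}[Balance Equations]\label{lem:balance}
On channel (A), we have $e_1(i,j)=\mu_{jj}q_{ji}$ and, for $a\ge1$,
\begin{align}
e_{a+1}(i,j)&=\sum_{k\ne i,j}u_a(k,j)\,q_{ki},\label{eq:b1}\\
z_a+s_a&=e_a+qz_{a-1},\label{eq:b2}\\
u_a&=z_a+\sum_{r\ge0}q^rG_r\,s_{a-r}.\label{eq:b3}
\end{align}
\end{lemma}
\begin{Proof}
No delivery coincides with a change of the source. This gives the formula for $e_1$ and \eqref{eq:b1}. An out-of-sync slot begins with an idle channel exactly when the source has just moved, or has stayed after an unused slot. This gives \eqref{eq:b2}. A packet is still in service $r$ slots after its start with probability $q^rG_r$, which gives \eqref{eq:b3}. For fixed $a$, each identity involves boundedly many consecutive slots, so it survives time averaging.
\end{Proof}

The delivery probability of a packet carrying $i$, and the mean number of slots that it uses, are
\begin{align}
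\kappa_i=\sum_{d\ge1}q_{ii}^dg_d>0,\qquad c_i=\sum_{r\ge0}q_{ii}^rG_r=\frac{1-\kappa_i}{1-q_{ii}}.\nonumber
\end{align}
For any $N\times N$ matrix $\bm\mu$ and $i\ne j$, define the linear functions
\begin{align}
\bar e_{ij}&=\sum_{k\ne i}\mu_{kj}q_{ki},\qquad
\bar s_{ij}=\frac{\bar e_{ij}-(1-q_{ii})\mu_{ij}}{\kappa_i},\nonumber\\
\bar z_{ij}&=\mu_{ij}-c_i\bar s_{ij}.\label{eq:lin}
\end{align}
Thus $(\bar s_{ij},\bar z_{ij})$ is the unique solution of
\begin{align}
\bar z+\bar s=\bar e+q\bar z,\qquad \mu_{ij}=\bar z+c_i\bar s. \label{eq:totals}
\end{align}

\begin{definition}[Confusion Polytope]
$\mathcal P$ is the set of nonnegative matrices $\bm\mu$ with $\sum_j\mu_{ij}=\pi_i$ for all $i$, and with $\bar s_{ij}\ge0$ and $\bar z_{ij}\ge0$ for all $i\ne j$.
\end{definition}

A point of $\mathcal P$ is determined by its $N(N-1)$ off-diagonal entries, which are the error probabilities.

\begin{lemma}\label{lem:poly}
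On either channel, every profile has $\bm\mu\in\mathcal P$, and its rate is
\begin{align}
R(\bm\mu)=\sum_{i\ne j}c_i\bar s_{ij}=R_0-\sum_{i\ne j}\gamma_{ij}\mu_{ij}. \label{eq:rate}
\end{align}
Here $R_0=\sum_ib_i(1-q_{ii})\pi_i$ and $\gamma_{ij}=b_i(1-q_{ii})+b_jq_{ij}>0$, with $b_i=c_i/\kappa_i$.
\end{lemma}
\begin{Proof}
The row sums are $\pi_i$ because the source is uncontrolled. On channel (A), sum Lemma~\ref{lem:balance} over $a$. Then $\sum_ae_a=\bar e$, and the pair $(\sum_as_a,\sum_az_a)$ solves \eqref{eq:totals}. So this pair is $(\bar s,\bar z)$, which is therefore nonnegative. The frequency of used slots in $(i,j)$ is $w_{ij}=\mu_{ij}-\bar z=c_i\bar s$.

On channel (G), the frequency $w_{ij}$ of used slots satisfies $\mu_{ij}=\bar e+q\mu_{ij}-\sigma qw_{ij}$. Since $\kappa_i=\sigma qc_i$, we again get $w_{ij}=c_i\bar s$. Now $0\le w_{ij}\le\mu_{ij}$ gives $\bar s,\bar z\ge0$.

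For the second equality in \eqref{eq:rate}, note that $\kappa_i\bar s_{ij}=\sum_k\mu_{kj}q_{ki}-\mu_{ij}$. The right side sums to zero over all $j$, because $\bm\pi$ is stationary. Hence, for every $\bm\mu\in\mathcal P$,
\begin{align}
\mu_{ii}=\sum_k\mu_{ki}q_{ki}+\kappa_i\sum_{j\ne i}\bar s_{ij}. \label{eq:sync}
\end{align}
Multiply by $b_i$, substitute $\mu_{ii}=\pi_i-\sum_{j\ne i}\mu_{ij}$, and sum over $i$.
\end{Proof}

\section{Tail Recursion and Uniformly Best Threshold Policies}
The confusion matrix fixes the rate and the frequency of each error, but not the durations of the errors. The following recursion gives the best possible durations. We write $[x]^+=\max\{x,0\}$.

\begin{definition}[Tail Recursion]
Let $\bm\mu\in\mathcal P$. For each $i\ne j$ and all integers $a\le1$, set $E^*_a=\bar e_{ij}$, $Z^*_a=\bar z_{ij}$, and $U^*_a=\mu_{ij}$. For $a\ge2$, set
\begin{align}
E^*_a(i,j)&=\sum_{k\ne i,j}U^*_{a-1}(k,j)\,q_{ki},\label{eq:r1}\\
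Z^*_a&=\big[E^*_a+qZ^*_{a-1}-\bar s_{ij}\big]^+,\label{eq:r2}\\
U^*_a&=\sum_{r\ge0}q^rG_rE^*_{a-r}+\sum_{d\ge1}q^dg_dZ^*_{a-d},\label{eq:r3}
\end{align}
where $q=q_{ii}$. Finally, let $V_a=E^*_a+qZ^*_{a-1}$.
\end{definition}

By \eqref{eq:totals}, equations \eqref{eq:r2} and \eqref{eq:r3} also hold for $a\le1$, and $V_1=\bar z+\bar s\ge\bar s$. Algorithm~\ref{alg} reads a threshold policy $\phi_{\bm\mu}$ off the recursion.

\begin{algorithm}[t]
\caption{Threshold policy $\phi_{\bm\mu}$ for $\bm\mu\in\mathcal P$}\label{alg}
\begin{algorithmic}
\State \textbf{Step 1: (totals)} Compute $\bar e_{ij}$, $\bar s_{ij}$, $\bar z_{ij}$ from \eqref{eq:lin}. Set $\tau_{ij}=\infty$ wherever $\bar s_{ij}=0$.
\State \textbf{Step 2: (tails)} Run \eqref{eq:r1}--\eqref{eq:r3} for $a=2,3,\dots$ until $V_a(i,j)<\bar s_{ij}$ for every pair with $\bar s_{ij}>0$.
\State \textbf{Step 3: (thresholds)} For each such pair, set
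\begin{align}
\tau_{ij}=\max\{a:V_a\ge\bar s_{ij}\},\quad
\xi_{ij}=\frac{\bar s_{ij}-V_{\tau_{ij}+1}}{V_{\tau_{ij}}-V_{\tau_{ij}+1}}.\nonumber
\end{align}
\State \textbf{Step 4: (start-up)} If some threshold is infinite, prepend the start-up phase of Section~\ref{sec:ach}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Consider the system of Section~\ref{sec:model} with channel (A) or (G), and let $\bm\mu\in\mathcal P$.
\begin{enumerate}
\item[(i)] The policy $\phi_{\bm\mu}$ has a unique profile, with confusion matrix $\bm\mu$ and tails $U^*_a$. Hence $\mathcal P$ is exactly the set of attainable confusion matrices.
\item[(ii)] Every profile of a causal policy that has confusion matrix $\bm\mu$ has the same rate as $\phi_{\bm\mu}$, and
\begin{align}
U_a(i,j)\ge U^*_a(i,j)\quad\text{for all } i\ne j,\ a\ge1. \label{eq:main}
\end{align}
\item[(iii)] Equality holds throughout \eqref{eq:main} only for the profile of $\phi_{\bm\mu}$. Every profile of a threshold policy that has confusion matrix $\bm\mu$ is this profile.
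\item[(iv)] Each $U^*_a(i,j)$ is a convex, piecewise linear function of $\bm\mu$ on $\mathcal P$.
\end{enumerate}
\end{theorem}

By \eqref{eq:cost}, the policy $\phi_{\bm\mu}$ therefore minimizes the cost among policies with confusion matrix $\bm\mu$, for all nondecreasing penalties and all $\lambda$ at once. We prove the theorem for channel (A) in the next three subsections, and then for channel (G).

\subsection{The Lower Bound}
Take a profile with confusion matrix $\bm\mu$. Its rate is given by Lemma~\ref{lem:poly}. For every integer $a$, let $E_a$, $S_a$, $Z_a$, $U_a$ be the sums of $e_b$, $s_b$, $z_b$, $u_b$ over $b\ge a$. For $a\le1$, they equal $\bar e$, $\bar s$, $\bar z$, $\mu_{ij}$. Summing Lemma~\ref{lem:balance} shows that $E$ and $U$ satisfy \eqref{eq:r1} for $a\ge2$, and that for all $a$,
\begin{align}
Z_a+S_a&=E_a+qZ_{a-1},\label{eq:t2}\\
U_a&=Z_a+\sum_{r\ge0}q^rG_rS_{a-r}.\label{eq:t3}
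\end{align}

Postponing a packet raises the tail $S$ and lowers the tail $Z$ only if other packets are advanced, so the terms of \eqref{eq:t3} cannot be minimized separately. We therefore eliminate $S$. Substituting \eqref{eq:t2} into \eqref{eq:t3}, the coefficient of $Z_a$ is $1-G_0=0$. The coefficient of $Z_{a-d}$, $d\ge1$, is $q^d(G_{d-1}-G_d)=q^dg_d$. All series converge absolutely, so given \eqref{eq:t2}, equation \eqref{eq:t3} is equivalent to
\begin{align}
U_a=\sum_{r\ge0}q^rG_rE_{a-r}+\sum_{d\ge1}q^dg_dZ_{a-d}. \label{eq:t4}
\end{align}
The coefficients here are nonnegative for every delay distribution. Moreover, $S_a\le\bar s$ and $Z_a\ge0$, so \eqref{eq:t2} yields
\begin{align}
Z_a\ge[E_a+qZ_{a-1}-\bar s]^+. \label{eq:t5}
\end{align}

We claim that $E_a\ge E^*_a$, $Z_a\ge Z^*_a$, and $U_a\ge U^*_a$ for all pairs. This holds with equality for $a\le1$. If it holds for all indices below $a$, then \eqref{eq:r1}, \eqref{eq:t5}, and \eqref{eq:t4}, used in this order, give it for $a$. This proves (ii).

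\subsection{Attaining the Bound}\label{sec:ach}
\emph{The starred sequences decrease to zero.} They are nonnegative, and constant for $a\le1$. Also, $E^*_2=\bar e-\mu_{jj}q_{ji}\le E^*_1$. The right sides of \eqref{eq:r1}--\eqref{eq:r3} are nondecreasing in their arguments and invariant under shifts of $a$, and the last two equations hold for all $a$. By induction, $E^*$, $Z^*$, $U^*$, and hence $V$, are nonincreasing.

Their limits satisfy $Z^*_\infty\le E^*_\infty+qZ^*_\infty$ and, by dominated convergence,
\begin{align}
U^*_\infty=c_iE^*_\infty+\kappa_iZ^*_\infty\le \frac{E^*_\infty}{1-q}.\nonumber
\end{align}
With \eqref{eq:r1}, this gives $U^*_\infty(i,j)\le\sum_{k\ne j}U^*_\infty(k,j)q_{ki}$. The matrix $\bm Q$ without row and column $j$ has spectral radius below one. So $U^*_\infty=0$, and then $E^*_\infty=Z^*_\infty=0$. In particular, Algorithm~\ref{alg} terminates.

\emph{Their differences follow the threshold rule.} Put $S^*_a=V_a-Z^*_a=\min\{\bar s,V_a\}$, which also decreases to zero. The starred sequences satisfy \eqref{eq:t2} and \eqref{eq:t4}, and hence \eqref{eq:t3}. Define $u_a=U^*_a-U^*_{a+1}$, and define $e_a$, $s_a$, $z_a$ likewise. These numbers are nonnegative, vanish for $a\le0$, and sum to $\mu_{ij}$, $\bar e$, $\bar s$, $\bar z$. By differencing, they satisfy all equations of Lemma~\ref{lem:balance}, and
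\begin{align}
z_a+s_a=V_a-V_{a+1}. \label{eq:idle}
\end{align}
For $a<\tau_{ij}$ we have $V_{a+1}\ge\bar s$, so $s_a=0$. For $a>\tau_{ij}$ we have $V_a<\bar s$, so $z_a=0$. For $a=\tau_{ij}$ we have $s_a=\bar s-V_{a+1}=\xi_{ij}(z_a+s_a)$.

\emph{They form an invariant distribution.} Under the threshold rule, $(X_t,\hat X_t,\AoII_t,r_t)$ is a Markov chain, where $r_t$ is the service time elapsed at the beginning of the slot, and $r_t=0$ for an idle channel. Define $\nu(j,j,0,0)=\mu_{jj}$ and, for $i\ne j$ and $r\ge1$,
\begin{align}
\nu(i,j,a,0)=z_a+s_a,\qquad \nu(i,j,a,r)=q^rG_rs_{a-r}.\nonumber
\end{align}
By \eqref{eq:b3}, $\nu$ gives mass $u_a$ to $(i,j,a)$. So it is a probability distribution with confusion matrix $\bm\mu$ and tails $U^*_a$. By the previous paragraph, the rule starts packets from $(i,j,a,0)$ with total mass $s_a$. Balance at the states with $r\ge1$ is then immediate. Balance at the idle out-of-sync states follows from the equations of Lemma~\ref{lem:balance}, and balance at the in-sync states is \eqref{eq:sync}.

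\emph{Start-up.} An invariant distribution of a countable chain is a mixture of the invariant distributions of its positive recurrent classes. Each class contains an in-sync state $(k,k,0,0)$, since every mismatch ends almost surely. At time $0$, draw a class according to the mixture weights. Transmit only the value $k$, at every opportunity, until $X_t=\hat X_t=k$. This takes an almost surely finite time because $\kappa_k>0$. Then follow the threshold rule. The time-averaged distributions converge to $\nu$. If all thresholds are finite, all in-sync states communicate, so there is one class and no start-up is needed. This proves (i).

\subsection{Uniqueness and Convexity}\label{sec:unique}
Suppose $U=U^*$. Then $E=E^*$ by \eqref{eq:r1}, and \eqref{eq:t4} gives $\sum_dq^dg_d(Z_{a-d}-Z^*_{a-d})=0$ for all $a$. Every term is nonnegative and some $g_d$ is positive, so $Z=Z^*$. The quantities $\bm\mu$, $U$, and $Z$ determine the profile.

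Now take a profile of a threshold policy. It has $S_a=\bar s$ for $a\le\tau_{ij}$, and $Z_a=0$ for $a>\tau_{ij}$. In both cases, \eqref{eq:t5} is an equality. So $E$, $Z$, $U$ obey the tail recursion and equal $E^*$, $Z^*$, $U^*$. This proves (iii).

The initial values of the recursion and $\bar s$ are linear in $\bm\mu$. Each step forms nonnegative combinations, subtracts $\bar s$, or takes a positive part, and only finitely many terms in \eqref{eq:r3} are nonlinear. These operations preserve convexity and piecewise linearity, which proves (iv).

\subsection{Geometric Delay with Withdrawals}
Threshold policies behave on channel (G) as they do on channel (A) with geometric $D$. So only (ii) and the first claim of (iii) remain. For a profile on channel (G), let $W_a$ be the frequency of slots in $(i,j)$ with $\AoII\ge a$ and $\delta=1$. For $a\ge1$,
\begin{align}
U_{a+1}(i,j)=\sum_{k\ne j}U_a(k,j)q_{ki}-\sigma q_{ii}W_a(i,j). \label{eq:g1}
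\end{align}
Clearly $W_a\le\min\{w_{ij},U_a\}$, where $w_{ij}=c_i\bar s_{ij}$ as in Lemma~\ref{lem:poly}. The policy $\phi_{\bm\mu}$ attains this bound, since it has $W_a=w_{ij}$ for $a\le\tau_{ij}$ and $W_a=U_a$ for $a>\tau_{ij}$. Therefore,
\begin{align}
U^*_{a+1}(i,j)={}&\sum_{k\ne j}U^*_a(k,j)q_{ki}\nonumber\\
&-\sigma q_{ii}\min\{w_{ij},U^*_a(i,j)\}, \label{eq:g2}
\end{align}
while the tails of any profile with matrix $\bm\mu$ satisfy \eqref{eq:g2} with ``$\ge$''. The right side is nondecreasing in each tail because $\sigma\le1$. Induction from $U_1=U^*_1$ gives \eqref{eq:main}. If $U=U^*$, then \eqref{eq:g1} determines $W$, and hence the profile. This completes the proof of Theorem~\ref{thm:main}.\,$\blacksquare$

\section{Calculation of Optimum Policies}
In this section, we apply Theorem~\ref{thm:main} to problems in which the confusion matrix is not prescribed. All statements concern the system of Section~\ref{sec:model}, with either channel.

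\subsection{The Pareto Frontier}
One profile \emph{dominates} another if its rate and all of its tails $U_a(i,j)$ are no larger. Equivalently, it is at least as good for every cost of the form \eqref{eq:cost}.

\begin{corollary}\label{cor:pareto}
Every profile is dominated by the profile of exactly one $\phi_{\bm\mu}$, namely the one with the same confusion matrix. The profiles dominated by no other profile are exactly those of threshold policies, and they are in one-to-one correspondence with $\mathcal P$.
\end{corollary}
\begin{Proof}
A dominating profile has no larger error probabilities $\mu_{ij}=U_1(i,j)$ and no larger rate. Since all $\gamma_{ij}$ in \eqref{eq:rate} are positive, the two confusion matrices are equal. The claims now follow from Theorem~\ref{thm:main}(i)--(iii).
\end{Proof}

Thus the confusion matrix cannot be dropped from Theorem~\ref{thm:main}: two policies with different confusion matrices are never comparable for all costs \eqref{eq:cost}.

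\subsection{A Convex Program}
For a cost $J$ as in \eqref{eq:cost}, let $J^*(\bm\mu)\in[0,\infty]$ be its value with $U^*_a$ and $R(\bm\mu)$ in place of $U_a$ and $R$.

\begin{corollary}\label{cor:convex}
Let $J_0,\dots,J_K$ be costs of the form \eqref{eq:cost}, each with its own nondecreasing penalties and weight. The minimum of $J_0$ over all profiles of causal policies, subject to $J_k\le B_k$ for $1\le k\le K$, equals the value of the convex program
\begin{align}
\min_{\bm\mu\in\mathcal P}\ J^*_0(\bm\mu)\quad\text{s.t.}\quad J^*_k(\bm\mu)\le B_k,\ \ 1\le k\le K. \label{eq:program}
\end{align}
If the constraints are feasible, a threshold policy $\phi_{\bm\mu}$ attains the minimum.
\end{corollary}
\begin{Proof}
Replacing a profile by that of $\phi_{\bm\mu}$ increases none of the costs. By Theorem~\ref{thm:main}(iv), each $J^*_k$ is an increasing limit of continuous convex functions, so it is convex and lower semicontinuous. Finally, $\mathcal P$ is compact.
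\end{Proof}

The constraints may include a rate budget ($f_{ij}=0$), average distortions ($f_{ij}$ constant for $a\ge1$), and deadline violation probabilities ($f_{ij}$ a step function). In particular, \eqref{eq:program} determines which such requirements can be met together. It has $N(N-1)$ variables for every delay distribution. Given the $\kappa_i$, running the recursion up to age $A$ takes $\mathcal O(N^3A+N^2A^2)$ operations, and \eqref{eq:g2} takes $\mathcal O(N^3A)$.

\subsection{Local Search over Thresholds}
Let $\ell_{ij}$ be the length of a shortest path of the source from $j$ to $i$. The AoII in the pair $(i,j)$ is never below $\ell_{ij}$, so smaller thresholds need not be considered. For an integer matrix $\bm\tau$ with $\ell_{ij}\le\tau_{ij}<\infty$, let $J(\bm\tau)$ be the cost of the threshold policy with all $\xi_{ij}=1$.

\begin{theorem}\label{thm:local}
Let the penalties be nondecreasing and polynomially bounded, and let $\bm\tau$ be such a matrix. Suppose that $J(\bm\tau')\ge J(\bm\tau)$ for every such matrix $\bm\tau'$ that differs from $\bm\tau$ by $\pm1$ in one entry. Then $\bm\tau$ minimizes \eqref{eq:cost} among all causal policies.
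\end{theorem}

The proof is in the Appendix. At most $2N(N-1)$ comparisons therefore certify global optimality, and a unit-step search can stop only at an optimum. We do not claim a bound on the number of its steps.

\subsection{Binary Sources}
For $N=2$, the estimate determines the source value during a mismatch. Our threshold policies are then the estimation-based policies of \cite{source,dramc}, with randomization at the threshold. The two free entries of $\bm\mu$ are the long-run false alarm and miss probabilities. Here $E^*_a=0$ for $a\ge2$, and \eqref{eq:r2} gives $Z^*_a=[\bar e q^{a-1}-\bar s]^+/(1-q)$ for $a\ge1$. Hence, when $\bar s_{ij}>0$,
\begin{align}
\tau_{ij}=1+\left\lfloor\frac{\log(\bar s_{ij}/\bar e_{ij})}{\log q_{ii}}\right\rfloor. \label{eq:binary}
\end{align}
For given attainable false alarm and miss probabilities, these thresholds, with the $\xi_{ij}$ of Algorithm~\ref{alg}, are optimal for all nondecreasing $f_1$ and $f_2$ together. The delay enters them only through $\kappa_1$ and $\kappa_2$.

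\section{General Estimators}
On channel (G), the same comparison holds in every slot and for other estimators. Let $H_t$ be the record of the monitor, consisting of $X_0$ and the times and values of all deliveries up to $t$. Let $\hat X_t=\psi_t(H_t)$, where $\psi$ is any rule that outputs $X_0$ at time $0$ and the delivered value at each delivery time. In this section, transmissions are also allowed while in sync.

\begin{theorem}\label{thm:map}
On channel (G), fix such an estimator and a causal policy. There is a second policy that transmits when $\AoII_t$ exceeds a threshold depending on $(t,X_t,H_t)$, with randomization only at equality, such that for every $t$:
\begin{enumerate}
\item[(i)] $(X_t,H_t,\delta_t)$ has the same distribution under both policies;
\item[(ii)] given $(X_t,H_t)$, $\AoII_t$ is stochastically no larger under the second policy.
\end{enumerate}
\end{theorem}
\begin{Proof}
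Under the first policy, let $U^t_a(i,h)=\mathbb P(X_t=i,H_t=h,\AoII_t\ge a)$ for $a\ge0$. Let $W^t_a(i,h)$ be the probability of this event together with $\delta_t=1$. Tildes refer to the second policy, which we construct by induction on $t$. Suppose $\tilde U^t_0=U^t_0$ and $\tilde U^t_a\le U^t_a$ for all $a$, as is the case at $t=0$.

For each $(i,h)$, choose the threshold and its randomization so that $\tilde W^t_0=W^t_0$. Then (i) holds at $t$, and
\begin{align}
\tilde W^t_a=\min\{W^t_0,\tilde U^t_a\},\qquad W^t_a\le\min\{W^t_0,U^t_a\}.\nonumber
\end{align}
The distribution of $(X_t,H_t,\delta_t)$ determines that of $(X_{t+1},H_{t+1})$, so $\tilde U^{t+1}_0=U^{t+1}_0$.

Consider $(i,h)$ with positive probability at $t+1$. If $\psi_{t+1}(h)=i$, the AoII is zero under both policies. Otherwise $h$ contains no delivery at $t+1$, and for $a\ge0$ both policies satisfy
\begin{align}
U^{t+1}_{a+1}(i,h)=\sum_kU^t_a(k,h)q_{ki}-\sigma q_{ii}W^t_a(i,h).\nonumber
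\end{align}
The monotonicity used for \eqref{eq:g2} gives $\tilde U^{t+1}_{a+1}\le U^{t+1}_{a+1}$.
\end{Proof}

By (i), the posterior of $X_t$ given $H_t$, including the information conveyed by silence, does not change. A MAP estimator for the first policy is therefore also a MAP estimator for the second.

\section{Numerical Results}
Theorem~\ref{thm:main} improves a given policy using only its confusion matrix. We illustrate this on channel (G) with the binary source of \cite{source},
\begin{align}
\bm Q=\begin{bmatrix}0.65&0.35\\0.25&0.75\end{bmatrix},\qquad\sigma=0.8.\nonumber
\end{align}
Consider the random sampling (RS) benchmark that transmits with probability $1/4$ in each out-of-sync slot, so that $w_{ij}=\mu_{ij}/4$. From \eqref{eq:lin}, we obtain $0.15\,\mu_{21}=0.13\,\mu_{12}=91/3344$. Thus $\mu_{21}\approx0.1814$, $\mu_{12}\approx0.2093$, and $R\approx0.0977$. For this matrix, Algorithm~\ref{alg} returns
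\begin{align}
(\tau_{21},\xi_{21})=(3,7/9),\qquad(\tau_{12},\xi_{12})=(2,7/52).\nonumber
\end{align}

Table~\ref{tab} lists the conditional tails $U_a(i,j)/\mu_{ij}$. They equal $(0.8\,q_{ii})^{a-1}$ for RS, and they follow from \eqref{eq:g2} for $\phi_{\bm\mu}$. The two policies have the same rate and the same error probabilities. Yet the probability that the AoII is at least $5$ falls by a factor of more than $11$ for one kind of error, and of more than $20$ for the other. By Theorem~\ref{thm:main}, no causal policy with these error probabilities improves any entry in the rows of $\phi_{\bm\mu}$.

\begin{table}[t]
\caption{Conditional AoII tails $U_a(i,j)/\mu_{ij}$ and conditional means.}
\label{tab}
\centering
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$(i,j)$ & Policy & $a=2$ & $a=3$ & $a=4$ & $a=5$ & Mean\\
\hline
$(2,1)$ & RS & 0.60 & 0.360 & 0.216 & 0.1296 & 2.50\\
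 & $\phi_{\bm\mu}$ & 0.60 & 0.300 & 0.075 & 0.0113 & 1.99\\
\hline
$(1,2)$ & RS & 0.52 & 0.270 & 0.141 & 0.0731 & 2.08\\
 & $\phi_{\bm\mu}$ & 0.52 & 0.208 & 0.027 & 0.0035 & 1.76\\
\hline
\end{tabular}
\end{table}

\appendix
We prove Theorem~\ref{thm:local} by showing that the confusion matrix $\bm\mu$ of $\bm\tau$ is a local minimizer of the convex function $J^*$. We use the chain with states $x=(i,j,a,r)$ from Section~\ref{sec:ach}, and we delete the out-of-sync states with $a<\ell_{ij}$, which never occur. Call a remaining state $(i,j,a,0)$, $i\ne j$, \emph{critical} if $a\in\{\tau_{ij}-1,\tau_{ij}\}$. Let $\mathcal B$ be the set of stationary randomized policies that agree with $\bm\tau$ outside the critical states.

\emph{Step 1: recurrence.} Fix $\phi\in\mathcal B$ and a value $i$. From any state, let the source follow a shortest path to the current estimate $j$, and then a shortest path to $i$. These paths have no self-transitions, so nothing is delivered on the way. If $i\ne j$, let the source then stay at $i$. A packet is started by age $\tau_{ij}+1$, and it can be delivered after a fixed number $d$ of slots with $g_d>0$. So $(i,i,0,0)$ is reached within a bounded time with probability bounded below, uniformly in the initial state.

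Hence $\phi$ has a unique invariant distribution $\nu_\phi$, which gives positive mass to every in-sync state. By \eqref{eq:tight}, $\nu_\phi$ has geometric tails in $a$. The same path shows that a threshold policy in $\mathcal B$ gives positive mass to $(i,j,a,0)$ for every $a$ from $\ell_{ij}$ up to its own threshold.

\emph{Step 2: $\bm\tau$ is best in $\mathcal B$.} We use the standard policy comparison identity; see, e.g., \cite{puterman}. Let $T\ge1$ be the first positive time at which the chain is in $(1,1,0,0)$. Under $\bm\tau$, define
\begin{align}
h(x)=\mathbb E_x\sum_{t=0}^{T-1}\big(f_{X_t\hat X_t}(\AoII_t)+\lambda\delta_t-J(\bm\tau)\big).\nonumber
\end{align}
By Step 1, $T$ has geometric tails uniformly in $x$, so $h$ is polynomially bounded in $a$. By the renewal-reward theorem, $h(1,1,0,0)=0$.

Let $F(x,\delta)$ be the cost of the current slot plus the expected value of $h$ at the next state, under action $\delta$. For the action of $\bm\tau$, we have $F(x,\delta)=J(\bm\tau)+h(x)$. At a critical state, let $\Delta(x)$ be the value of $F$ for the other action minus its value for the action of $\bm\tau$. Average $F$ over $\nu_\phi$ and the actions of $\phi\in\mathcal B$. The terms in $h$ are integrable and cancel by invariance, leaving
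\begin{align}
J(\phi)-J(\bm\tau)=\sum_{x\text{ critical}}\nu_\phi(x)\,p_\phi(x)\,\Delta(x), \label{eq:diff}
\end{align}
where $p_\phi(x)$ is the probability that $\phi$ deviates from $\bm\tau$ at $x$.

Raising $\tau_{ij}$ by one changes the action only at $(i,j,\tau_{ij},0)$. Lowering it, when $\tau_{ij}>\ell_{ij}$, changes the action only at $(i,j,\tau_{ij}-1,0)$. By Step 1, the affected state has positive mass under the changed policy. The hypothesis and \eqref{eq:diff} thus give $\Delta(x)\ge0$ at every critical state. By \eqref{eq:diff} again, $J(\phi)\ge J(\bm\tau)$ for all $\phi\in\mathcal B$.

\emph{Step 3: $\mathcal B$ covers a neighborhood of $\bm\mu$.} Under $\bm\tau$, we have $Z_{\tau_{ij}}=0$ and $S_{\tau_{ij}}=\bar s_{ij}$. By Section~\ref{sec:unique}, the tails of $\bm\tau$ are the starred sequences of $\bm\mu$, so $V_{\tau_{ij}}=\bar s_{ij}$ and $J(\bm\tau)=J^*(\bm\mu)$. The critical states have positive mass under $\bm\tau$, so \eqref{eq:idle} gives
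\begin{align}
V_{\tau_{ij}+1}&<\bar s_{ij},\nonumber\\
V_{\tau_{ij}-1}&>\bar s_{ij}\quad\text{if }\tau_{ij}>\ell_{ij}.\nonumber
\end{align}
Both sides are continuous in the confusion matrix, so these inequalities persist for all $\bm\mu'\in\mathcal P$ near $\bm\mu$. The thresholds $\tau'_{ij}$ of $\phi_{\bm\mu'}$ then satisfy $\tau'_{ij}\le\tau_{ij}$, and also $\tau'_{ij}\ge\tau_{ij}-1$ if $\tau_{ij}>\ell_{ij}$. Hence $\phi_{\bm\mu'}\in\mathcal B$, and Step 2 gives $J^*(\bm\mu')\ge J^*(\bm\mu)$.

So $\bm\mu$ is a local, and by convexity a global, minimizer of $J^*$ on $\mathcal P$. By Corollary~\ref{cor:convex} with $K=0$, the policy $\bm\tau$ is optimal among all causal policies.\,$\blacksquare$

\end{document}
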